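# Inferring Deterministic Grammars from Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** De la Higuera and Oncina left open whether deterministic linear grammars can be learned in polynomial time from a minimally adequate teacher. We prove that they can, and that every hypothesis can itself be a deterministic linear grammar. We then obtain the same result for linear grammars in which each non-terminal chooses which end of the string it reads, and for deterministic two-tape automata. Finally we drop linearity: simple deterministic grammars are learnable with simple deterministic hypotheses. The algorithms are deterministic and accept arbitrary counterexamples.

## 1 Introduction

Deterministic finite automata (*dfa*) can be learned in polynomial time from membership and equivalence queries, that is, from a *minimally adequate teacher* (MAT) [1]. Under cryptographic assumptions context-free grammars cannot [2]. For the deterministic classes in between, the closest positive results each make a concession:

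- *The shape of derivations is known in advance.* Even linear languages reduce in this way to regular ones [3].
- *The hypotheses leave the class.* Ishizaka [4] learns simple deterministic languages by submitting general context-free grammars. Yokomori [5] learns deterministic two-tape automata by submitting non-deterministic ones. Equivalence is undecidable in both hypothesis classes, and the result is not a deterministic parser.
- *The teacher gives more help.* Subsequential transducers are learned from translation queries [6], simple deterministic grammars with a representative sample [7], and one-counter automata from shortest counterexamples [8].

De la Higuera and Oncina [9] introduced deterministic linear (DL) grammars and identified them from a characteristic sample. They judged a polynomial MAT algorithm to be difficult. They also asked how to infer left and right deterministic grammars together.

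The obstacle is the following. A counterexample suggests many candidate non-terminals, of which only a few belong to the target. A non-deterministic hypothesis can keep them all, provided its rules are sound. A deterministic one must commit to a candidate and then account for all of its strings. Doing this for the wrong candidates produces further candidates, whose number may multiply at each stage.

We show how to keep this number polynomial without ever telling the right candidates from the wrong ones. With none of the concessions above, we learn:

- DL grammars (section 3), which settles the MAT question of [9];
- linear grammars that mix left and right determinism freely, and deterministic two-tape automata (section 4), which answers the left/right question in the query setting and removes the non-determinism from [5];
- simple deterministic grammars (section 5), which removes both the extended queries of [4] and the sample of [7].

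Section 2 gives the definitions and section 6 lists what remains open.

## 2 Definitions

### 2.1 Languages and Contexts

$\Sigma$ is a finite alphabet and $\lambda$ is the empty string. We write $u^{-1}L=\{w:uw\in L\}$ and $Lu^{-1}=\{w:wu\in L\}$. The longest common suffix of a non-empty set $X$ is $\mathrm{lcs}(X)$. A grammar $G$ has axiom $S$ and size $\|G\|$, the total length of its rules. The language derived from $T$ is $L_G(T)$.

A *context* is a pair of strings $c=(x,y)$, of length $|xy|$. We put
$$c[w]=xwy,\qquad L_c=\{w:xwy\in L\},\qquad (x,y)(x',y')=(xx',y'y),$$
so that $L_{cd}=(L_c)_d$. We call $c$ a *subcontext* of $cd$. A *move* is a context of length 1.

### 2.2 Deterministic Grammars

**Definition 1 (DL and two-sided grammars).** A non-terminal $T$ is *left* if its rules have the form $T\to aT'u$ or $T\to\lambda$, with at most one rule for each letter $a$. It is *right* if the same holds with $T\to uT'a$. Here $u\in\Sigma^*$. A grammar is DL if all its non-terminals are left [9]. It is *two-sided* if each is declared left or right.

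Two-sided grammars correspond to the deterministic two-head automata studied in [10, 11]. They generate the DL languages, their mirror images and the even linear languages.

**Definition 2 (Simple grammars [12]).** A grammar is *simple* if every rule has the form $A\to a\alpha$, where $\alpha$ is a string of non-terminals, and there is at most one rule for each pair $(A,a)$.

Equivalence of simple grammars is decidable in polynomial time [13].

### 2.3 Learning from a Teacher

Let $L$ be the language of the target $G$. A membership query asks whether $w\in L$. An equivalence query submits a grammar $H$. Unless $H$ generates $L$, the teacher returns an arbitrary string on which they differ. Throughout, $m$ is the length of the longest counterexample received so far.

**Definition 3 (Proper MAT learning).** A class of grammars is *properly MAT learnable* if some algorithm finds a grammar for every target $G$ in the class, submits only grammars of the class, and has at each moment used time polynomial in $\|G\|$, $|\Sigma|$ and $m$.

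As in [1], our first two learners keep a growing finite set $E$ of *tests*. The *row* of a context is $\mathrm{row}(c)=L_c\cap E$, computed by membership queries. Contexts with different rows have different languages $L_c$, and their rows stay different when $E$ grows. New tests are found as in [14].

**Lemma 1.** *Let $c_0=(\lambda,\lambda),c_1,\dots,c_k$ and $e_1,\dots,e_k$ be contexts. From a string $w$ on which $L_{e_1\cdots e_k}$ and $L_{c_k}$ differ, membership queries find an index $i$ and a string on which $L_{c_{i-1}e_i}$ and $L_{c_i}$ differ. This string is a factor of $(e_1\cdots e_k)[w]$.*

*Proof.* Let $w_k=w$ and $w_{i-1}=e_i[w_i]$. The statement $w_i\in L_{c_i}$ has different truth values for $i=0$ and $i=k$. It therefore changes between some $i-1$ and $i$. Return $w_i$. ∎

## 3 Learning DL Grammars

Let the target $G$ be a DL grammar with $n$ non-terminals. Put $T_\lambda=S$ and $o_\lambda=\lambda$. If $T_x\to aT'v$ is a rule, put $T_{xa}=T'$ and $o_{xa}=vo_x$. By induction, $L_{(x,o_x)}=L_G(T_x)$ whenever $T_x$ is defined.

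The non-terminals of the hypothesis $H$ form a set $K$ of contexts. Initially $K$ contains only the axiom $(\lambda,\lambda)$. The rule $c\to\lambda$ is present exactly when $\lambda\in L_c$. The other rules, of which there are initially none, have the form $c\to ac'u$. A string $aw$ *refutes* such a rule if exactly one of $aw\in L_c$ and $w\in L_{c'}u$ holds.

Let $F$ be the set of factors of the counterexamples received. The set $E$ is kept closed under factors.

**Algorithm 1** (processing a counterexample $z$)

1. Update $F$ and add the concatenation $FFF$ to $E$. If a string of $E$ refutes a rule, delete that rule and return.
2. Parse $z$ with $H$ as far as possible, using rules $c_{i-1}\to a_ic_iu_i$ for $1\le i\le j$, where $c_0$ is the axiom. Let $d_i=(a_1\cdots a_i,\,u_i\cdots u_1)$ and write $z=d_i[z_i]$. If $\mathrm{row}(d_i)\neq\mathrm{row}(c_i)$ for some $i$, Lemma 1 gives a string $a_kvu_k$ refuting the $k$-th of these rules. Add it to $E$, delete the rule and return.
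3. Let $a$ be the first letter of $z_j$. Put $u=\mathrm{lcs}(a^{-1}\mathrm{row}(c_j))$ and $d=d_j(a,u)$. If no member of $K$ has the row of $d$, add $d$ to $K$. Add the rule $c_j\to acu$, where $c\in K$ has the row of $d$.

The learner alternates equivalence queries with calls to Algorithm 1.

**Lemma 2.** *When step 3 is reached, $z\in L$, $z_j$ is a non-empty string of $\mathrm{row}(c_j)$, and $c_j$ has no rule for $a$. The new rule is not refuted by any string of $E$.*

*Proof.* No factor of $z$ refutes a rule, so $z\in L\iff z_j\in L_{c_j}$. If $z_j=\lambda$, then $H$ classifies $z$ correctly. If $z_j=aw$ and $c_j$ has a rule for $a$ that does not apply, then $H$ rejects $z$ and $z_j\notin L_{c_j}$, so $H$ is again correct. Hence the rule is missing, $H$ rejects $z$, and $z\in L$.

Let $aw'\in E$. Since $c_j$ and $d_j$ have the same row, $aw'\in L_{c_j}$ holds exactly when $w'=w''u$ with $w''\in L_d$. As $w''\in E$, we may replace $L_d$ by $L_c$. ∎

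When a rule $c\to ac'u$ is created, $u=\mathrm{lcs}(a^{-1}\mathrm{row}(c))$. This remains true as long as $E$ does not refute the rule. So in step 3, writing $a_{j+1}=a$, $u_{j+1}=u$ and $d_{j+1}=d$, we have
$$u_i=\mathrm{lcs}\big(a_i^{-1}\mathrm{row}(d_{i-1})\big)\qquad(1\le i\le j+1).\tag{1}$$

The learner may thus remove more letters on the right than the target does. The next lemma shows that the surplus takes few values. Two strings are *comparable* if one is a suffix of the other.

**Lemma 3.** *Let $d=(x,y)$ be the context of step 3. Then $T_x$ is defined and $y=so_x$ for some string $s$, so that $L_d=L_G(T_x)s^{-1}$. Moreover:*

1. *$s$ is a suffix of some string of $F\cap L_G(T_x)$;*
2. *$s$ is comparable with every string of $F\cap L_G(T_x)$.*

*Proof.* Write $d_i=(x_i,y_i)$. We show by induction that $T_{x_i}$ is defined and $y_i=s_io_{x_i}$ for some $s_i$. This holds for $i=0$.

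For every $w$ in the non-empty set $a_i^{-1}\mathrm{row}(d_{i-1})$, we have $a_iws_{i-1}\in L_G(T_{x_{i-1}})$. So $G$ has a rule $T_{x_{i-1}}\to a_iT'v$, and $v$ is a suffix of each $ws_{i-1}$. By (1), $u_is_{i-1}=s_iv$ for some $s_i$, which gives $y_i=s_io_{x_i}$.

For item 1, write $z=xz'so_x$. Since $z\in L$, its factor $z's$ belongs to $L_G(T_x)$.

For item 2, suppose that $w\in F\cap L_G(T_x)$ is not comparable with $s$. Then $t=\mathrm{lcs}(\{wo_x,y\})$ is a proper suffix of both strings. Take the least $i$ with $|y_i|>|t|$. Since $y_{i-1}$ is a suffix of $t$, we can write $wo_x=w'y_{i-1}$ and $x=x_ir$. Then
$$d_{i-1}[a_irw']=xwo_x\in L.$$
Now $a_ir\in F$, and $w'$ is a prefix of $wo_x\in FF$. Hence $a_irw'\in\mathrm{row}(d_{i-1})$. By (1), $y_i$ is a suffix of $rwo_x$. So $y$ and $wo_x$ share their last $|t|+1$ letters, a contradiction. ∎

**Theorem 1.** *DL grammars are properly MAT learnable. At most $2|\Sigma|n^2(m+1)^3$ counterexamples are needed.*

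*Proof.* By Lemma 3, each $c\in K$ has $L_c=L_G(T)s^{-1}$ for a pair $(T,s)$ with $|s|\le m$. The axiom has the pair $(S,\lambda)$. Different members of $K$ have different rows, hence different pairs.

Suppose $(T,s)$ enters before $(T,s')$. Then $s$ is empty or is a suffix of some $w\in F\cap L_G(T)$, and $s'$ is comparable with $w$. So $s$ and $s'$ are comparable. Each $T$ therefore accounts for at most $m+1$ members, and $|K|\le n(m+1)$.

For fixed $c$ and $a$, the strings $u$ used in step 3 are suffixes of one another and have length at most $m$. So at most $|\Sigma||K|^2(m+1)$ different rules are ever added. By Lemma 2 a deleted rule never returns. Each call adds or deletes a rule, which gives the stated bound.

Each call lengthens the longest test by at most $3m$, and adds to $E$ only $FFF$ and the factors of one string. The total time is therefore polynomial. Every hypothesis is DL by Lemma 2. ∎

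## 4 Learning Two-Sided Grammars

Common suffixes no longer indicate how much should be read on the right, and we use no canonical form. Instead, the learner tries to read on the right within a budget, and reads on the left when the budget runs out.

### 4.1 Runs

Split long rules with fresh non-terminals of the opposite side, and add a sink. The target $G$ then has $n=O(\|G\|)$ non-terminals. Each has exactly one rule per letter, of the form $T\to aT'$ if it is left and $T\to T'a$ if it is right, and possibly a rule $T\to\lambda$.

The *run* of $G$ on a context $c=(x,y)$ starts at $S$. A left non-terminal consumes the first remaining letter of $x$, and a right one consumes the last remaining letter of $y$. The run stops when the letter it needs is missing. There are two cases:

- It *stops left*, at a left non-terminal $T$. Then $x$ is consumed, and $L_c=L_G(T)y'^{-1}$, where $y'$ is the unread prefix of $y$.
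- It *stops right*, at a right non-terminal $T$. Then $y$ is consumed, and $L_c=x'^{-1}L_G(T)$, where $x'$ is the unread suffix of $x$.

Counting the pairs $(T,y')$ and $(T,x')$ gives:

**Lemma 4.** *For fixed $y$, the contexts $(x,y)$ that stop left define at most $n(|y|+1)$ languages. For fixed $x$, those that stop right define at most $n(|x|+1)$ languages.*

### 4.2 The Algorithm

The learner has a guess $N$ for $n$. It keeps a *pool* $P$ of contexts, closed under subcontexts and initially equal to $\{(\lambda,\lambda)\}$.

The *pool graph* has an edge from $p$ to $p'$, labelled by the move $e$, whenever $\mathrm{row}(pe)=\mathrm{row}(p')$. For each $p$ at distance less than $N$ from $(\lambda,\lambda)$, choose a shortest path to $p$. The product $\sigma(p)$ of its labels is an *anchor*. Anchors have length less than $N$, however long the members of the pool are.

Each anchor $c$ has a set $Q_c$ of contexts, initially $\{c\}$. Each $s\in\bigcup_cQ_c$ has a set $R_s$, initially $\{s\}$. We call $s=(x,y)$ *full* if $|R_s|>N(|x|+1)$. These sets grow by two rules:

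- **(R)** Suppose $s$ is not full and $r\in R_s$. If the row of $r(\lambda,b)$ differs from those of all anchors and of all members of $R_s$, add $r(\lambda,b)$ to $R_s$.
- **(L)** Suppose $s\in Q_c$ is full. If the row of $s(a,\lambda)$ differs from those of all members of $Q_c$, add $s(a,\lambda)$ to $Q_c$.

An *epoch* is a period in which the pool and its graph do not change. At the start of each epoch the anchors are recomputed, and the sets $Q_c$ and $R_s$ are reset.

When neither rule applies, we define a two-sided grammar $H$:

- Each full $s$ is a left non-terminal, with context $s$.
- Each pair $(s,r)$, where $s$ is not full and $r\in R_s$, is a right non-terminal with context $r$.
- Write $[s]$ for $s$ if $s$ is full, and for $(s,s)$ otherwise. The axiom is $[(\lambda,\lambda)]$.
- A non-terminal with context $c$ has a $\lambda$-rule if $\lambda\in L_c$. For each move $e$ on its own side, it has one rule reading $e$ and leading to a non-terminal whose context has the row of $ce$.

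The non-terminal required in the last item exists because (R) and (L) do not apply.

**Algorithm 2** (learning with the guess $N$)

1. While $\mathrm{row}(\sigma(p))\ne\mathrm{row}(p)$ for some anchor, apply Lemma 1 to its path and add the resulting string to $E$. This removes an edge and starts a new epoch.
2. Apply (R) and (L) until neither applies, or until some $Q_c$ has $N^2+1$ full members.
3. In the latter case, called an *overflow*, choose one such $Q_c$. For each of its full members $s$, add to $P$ all subcontexts of all members of $R_s$. Start a new epoch and go to 1.
4. Otherwise submit $H$. Given a counterexample $z$, let $e_1,\dots,e_k$ be the moves by which $H$ reads $z$, and let $c_0,\dots,c_k$ be the contexts of the non-terminals visited. Apply Lemma 1 with $w=\lambda$, add the resulting string to $E$, and go to 1.

Lemma 1 applies in step 4 because $z\in L\iff\lambda\in L_{e_1\cdots e_k}$, while $H$ generates $z$ exactly when $\lambda\in L_{c_k}$.

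Call a non-terminal $T$ of $G$ *covered* if the run on some $p\in P$ consumes all of $p$ and stops at $T$.

**Lemma 5.** *If $N\ge n$, every overflow covers a new non-terminal.*

*Proof.* For each covered $T$, choose $p_T\in P$ witnessing this, with $p_S=(\lambda,\lambda)$. Then $L_{p_T}=L_G(T)$. Since $P$ is closed under subcontexts, all non-terminals met by the run on $p_T$ are covered. So $T$ is reachable from $S$ through covered non-terminals in fewer than $n$ steps. Each such step is an edge between the corresponding members of the pool. Hence $\sigma(p_T)$ is an anchor, and during step 2 its row is $L_G(T)\cap E$.

Now let $Q_c$ overflow. Its members have different rows and share their right component, whose length is less than $N$. By Lemma 4 at most $N^2$ of them stop left. So some full member $s=(x,y)$ stops right.

The set $R_s$ has more than $n(|x|+1)$ members, with different rows and the same left component $x$. By Lemma 4 one of them stops left. Take a shortest such member $r$, stopping at $T$. As $r\ne s$, we have $r=r'(\lambda,b)$ for some $r'\in R_s$, and $r'$ stops right.

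The run on $r$ follows the run on $r'$ and then consumes $b$. It thus consumes the right component of $r$. It also consumes the left component, because it stops left. Therefore $L_r=L_G(T)$.

When $r$ entered $R_s$, its row differed from that of every anchor. By the first paragraph, $T$ was not covered. Step 3 puts $r$ in the pool, which covers $T$. ∎

**Lemma 6.** *For any $N$, up to the $N$-th overflow, the number and size of the hypotheses are polynomial in $N$ and $|\Sigma|$. The time is polynomial in $N$, $|\Sigma|$ and $m$.*

*Proof.* Before an overflow, each $Q_c$ has at most $N^2$ full members, and only these are extended. So $|Q_c|\le1+|\Sigma|N^2$, and the members of $Q_c$ have length less than $N+N^2$. Each $R_s$ then has $O(N^3)$ members, of length $O(N^3)$.

An overflow therefore adds $N^{O(1)}$ contexts to the pool, *whatever the size of the pool*. So $P$ stays polynomial. Between overflows the graph only loses edges, so there are polynomially many epochs.

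Within an epoch the sets $Q_c$ and $R_s$ only grow. Consider all their eventual members, together with the extensions of these by one move. This set has polynomial size, and each counterexample strictly refines its partition by rows. So each epoch has polynomially many counterexamples.

A test from step 4 has length at most $m$. A test from step 1 is longer than an earlier test by less than $N$. Hence $E$ has polynomial total length. ∎

**Theorem 2.** *Two-sided grammars are properly MAT learnable. The number of equivalence queries and the size of the result are polynomial in $\|G\|$ and $|\Sigma|$, independently of $m$.*

*Proof.* Run Algorithm 2 with $N=1,2,4,\dots$, abandoning each run at its $N$-th overflow. By Lemma 5, the first run with $N\ge n$, if it is reached, is not abandoned. By Lemma 6, it ends with an accepted hypothesis within the stated bounds. ∎

### 4.3 Two-Tape Automata

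A *deterministic two-tape automaton* receives two strings, each followed by an end marker. Each state determines which tape is read next. A pair is accepted if both tapes are read entirely and the last state is final. Queries and tests are now pairs of strings.

**Theorem 3.** *Deterministic two-tape automata are properly MAT learnable.*

*Proof.* Let $L$ be the relation accepted by a complete automaton with $n$ states. Put $L_{(x,y)}=\{(u,v):(xu,yv)\in L\}$ and compose contexts componentwise. Contexts contain no end markers. The two tapes play the roles of the two sides, and Lemmas 1, 4 and 5 hold with the same proofs.

It remains to give $H$ transitions on end markers. Consider a state of $H$ that reads the first tape and has context $(x,y)$. The language $\{v:(x,yv)\in L\}$ has a *dfa* with $O(n(|x|+1))$ states, which records a state of the target and a position on the fixed first tape. We attach to this state a copy of Angluin's learner [1] for that language. On reading the end marker, $H$ runs the current *dfa* of this copy on the rest of the second tape. States that read the second tape are treated symmetrically.

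Given a counterexample, run $H$ until it first meets an end marker. Let $c$ be the context of the current state and $w$ the unread pair. If membership of $w$ in $L_c$ differs from membership of the counterexample in $L$, Lemma 1 gives a new test as before. Otherwise $w$ gives a counterexample to the attached *dfa*. In each epoch there are polynomially many copies, and each receives polynomially many counterexamples. The bounds of Lemma 6 thus remain polynomial. ∎

## 5 Learning Simple Grammars

Let the target $G$ be simple, with $n$ non-terminals. The non-terminals of our hypotheses will be conjectured shortest left factors of the languages $x^{-1}L$. Such factorizations are used in [15] to normalize a known grammar. Here they can only be tested on finitely many strings, so each contradiction must be turned into a string that refutes one conjecture.

### 5.1 Equations between Codes

A *code* is a set of strings none of which is a proper prefix of another. Products and left quotients of codes are codes. Each $L_G(A)$ is a code [12].

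A *probe* of a language $Y$ is a string of $Y$ with no proper suffix in $Y$. One is obtained from any string of $Y$ by testing its suffixes. For a language $X$ and a string $y$, let $X/y$ be the set of strings of $Xy^{-1}$ that have no proper prefix in $Xy^{-1}$. This set is always a code. Item 2 below is essentially Ishizaka's device [4] for simulating queries to non-terminals.

**Lemma 7.** *Let $U$ and $V$ be codes.*

1. *If $u$ is a prefix of a string of $U$, then $u^{-1}(UY)=(u^{-1}U)Y$.*
2. *If $y$ is a probe of $Y$, then $(UY)/y=U$.*
3. *If $UY=VY'$, $Y'\neq\emptyset$, and $u\in U$ is a prefix of a string of $V$, then $V=U(u^{-1}V)$.*

*Proof.*

1. No proper prefix of $u$ belongs to $U$.
2. Clearly $U\subseteq(UY)y^{-1}$. If $wy=uy'$ with $u\in U$ and $y'\in Y$, then $|y'|\ge|y|$, so $u$ is a prefix of $w$.
3. Taking the quotient by $u$ gives $Y=(u^{-1}V)Y'$. Hence $VY'=U(u^{-1}V)Y'$. Divide by a probe of $Y'$. ∎

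An equation is *derived* from some premises if its two sides are joined by a chain of expressions, built with left quotients, products and divisions, in which each step is a valid identity or replaces one side of a premise by the other. The proof of item 3 is such a derivation from $UY=VY'$. An equation *fails on* a string that belongs to exactly one of its sides. The next lemma is a form of contradiction backtracing [16].

**Lemma 8.** *From a string on which a derived equation fails, one can find a string on which one of its premises fails.*

*Proof.* Two consecutive expressions of the chain differ on the string, so the step between them is a replacement. We descend to the replaced subexpression:

- If $u^{-1}U$ and $u^{-1}V$ differ on $w$, then $U$ and $V$ differ on $uw$.
- If two products with one changed term differ on $w$, then the two versions of that term differ on a factor of $w$.
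- If $U/y$ and $V/y$ differ on $w$, then $U$ and $V$ differ on $w'y$ for some prefix $w'$ of $w$. ∎

In every use below, the chain has polynomial length and its expressions are built from $L$. They have bounded depth, counting a product of several terms as one level, and their strings $u$ and $y$ have length $O(nm)$. Membership in them is therefore decided in polynomial time with membership queries. Lemma 8 then takes polynomial time and lengthens the string by $O(nm)$.

### 5.2 The Hypothesis

The learner first submits a grammar without rules. Unless $L=\emptyset$, it obtains a string $z_0\in L$.

A *position* is a pair $(x,z)$ with $xz\in L$ and $z\ne\lambda$. The leftmost derivation of $xz$ passes through a unique form $xA\alpha$, and $x^{-1}L=L_G(A)L_G(\alpha)$. We call $A$ the *head* of the position.

The learner keeps a list of *basic* positions $(x_i,z_i)$, $i\ge1$, initially empty. Write $X_i=x_i^{-1}L$. A *cut* of the $i$-th position is a non-empty prefix $w$ of $z_i$. Let $y_{i,w}$ be the shortest suffix of $w^{-1}z_i$ that belongs to $w^{-1}X_i$, and put $P_{i,w}=X_i/y_{i,w}$. The cut is *refuted* if $w\notin P_{i,w}$, or if the learner has stored a string on which
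$$X_i=P_{i,w}\,(w^{-1}X_i)\tag{2}$$
fails.

The *true cut* is the prefix of $z_i$ derived from the head $A$. By Lemma 7(2) it has $P_{i,w}=L_G(A)$, and it is never refuted. So there is a shortest unrefuted cut $w_i$, the *current* one. For this cut we write $P_i$, $y_i$ and $Y_i=w_i^{-1}X_i$. As $P_i$ is a code containing $w_i$, it does not contain $\lambda$.

The code $P_j$ is *available* at a position $(x,z)$ if $z$ has a prefix $w\in P_j$ and the learner has stored no failure of
$$x^{-1}L=P_j\,\big((xw)^{-1}L\big).\tag{3}$$
The *conjectures* are the equations (2) for current cuts and (3) for available codes.

To *factor $v$ between $x$ and $y$*, where $xvy\in L$, proceed as follows. If $v=\lambda$, stop. Otherwise choose $P_j$ available at $(x,vy)$, with its prefix $w$:

- if there is no such $P_j$, report a *gap*;
- if $|w|>|v|$, report an *overlap*;
- otherwise output $j$, and factor $w^{-1}v$ between $xw$ and $y$.

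For each current cut and each letter $a$, the learner stores at most one *example* $av\in P_i$. Note that $x_iavy_i\in L$.

**Algorithm 3** (building the hypothesis)

1. For each example $av\in P_i$, factor $v$ between $x_ia$ and $y_i$. If the output is $j_1,\dots,j_t$, create the rule $B_i\to aB_{j_1}\cdots B_{j_t}$.
2. Factor $z_0$ between $\lambda$ and $\lambda$, with output $k_1,\dots,k_r$. Give a new axiom the right-hand side $a\beta B_{k_2}\cdots B_{k_r}$ for each rule $B_{k_1}\to a\beta$.

If no gap or overlap is reported, the result is a simple grammar, which the learner submits. The next three lemmas say how it reacts to a gap, an overlap or a counterexample. After each reaction it runs Algorithm 3 again.

### 5.3 Progress

**Lemma 9.** *From a gap at $(x,z)$, the learner either refutes a current cut or establishes that the head of $(x,z)$ differs from those of all basic positions. In the second case it makes $(x,z)$ basic.*

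*Proof.* Let $X=x^{-1}L$. Consider each $i$ and each cut $w$ with $|w|\ge|w_i|$, and put $V=P_{i,w}$. Skip this cut if $w\notin V$ or if $z$ has no prefix $v\in V$. Otherwise take the premises
$$\text{(a) }X_i=P_iY_i,\qquad\text{(b) }X_i=V(w^{-1}X_i),\qquad\text{(c) }X=V(v^{-1}X).$$

From (a) and (b), Lemma 7(3) derives $V=P_iW$, where $W=w_i^{-1}V$. If this fails on $v$, we have a failure of a derived equation.

If not, $v$ has a prefix $w'\in P_i$. With (c) we derive $X=P_iW(v^{-1}X)$, then $w'^{-1}X=W(v^{-1}X)$, and so $X=P_i(w'^{-1}X)$. A failure of this last equation is stored, because $P_i$ is not available.

In both cases Lemma 8 yields a failure of (a), (b) or (c). A failure of (a) refutes a current cut.

Suppose that $(x,z)$ has the same head as $(x_i,z_i)$. The true cut is then among those considered and is not skipped. For this cut (b) and (c) are true, so a failure of (a) is found. ∎

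**Lemma 10.** *From an overlap, the learner finds a failure of a conjecture.*

*Proof.* An overlap can only occur in step 1. So there is an example $pr\in P_i$ with $r\ne\lambda$, and a code $P_j$ available at $(x_ip,ry_i)$, whose prefix $w$ properly extends $r$.

Put $R=p^{-1}P_i$ and $Y'=(pw)^{-1}X_i$. The code $R$ contains $r$, so it does not contain $\lambda$. The conjectures $X_i=P_iY_i$ and $p^{-1}X_i=P_jY'$ give $RY_i=P_jY'$. By Lemma 7(3) we derive
$$P_j=R\,(r^{-1}P_j).$$
If this fails on $w_j$, apply Lemma 8.

Otherwise $w_j=r_0q$ with $r_0\in R$ and $rq\in P_j$. Both $r_0$ and $q$ are non-empty, since $\lambda\notin R$ and $r\notin P_j$. So $r_0$ is a cut shorter than $w_j$, and it is refuted.

With the conjecture $X_j=P_jY_j$ we derive $X_j=RZ$, where $Z=(r^{-1}P_j)Y_j$. Taking the quotient by $r_0$ gives $Z=r_0^{-1}X_j$. Dividing by $y_{j,r_0}$, we derive both
$$P_{j,r_0}=R\qquad\text{and}\qquad X_j=P_{j,r_0}\,(r_0^{-1}X_j).$$
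Since the cut $r_0$ is refuted, either the first equation fails on $r_0$ or a failure of the second is stored. Apply Lemma 8. ∎

**Lemma 11.** *From a counterexample $z$, the learner finds either a missing example, which is a factor of $z$, or a failure of a conjecture.*

*Proof.* The hypothesis asserts the following equations:

- $L=P_{k_1}\cdots P_{k_r}$;
- $a^{-1}P_i=P_{j_1}\cdots P_{j_t}$ for each rule $B_i\to aB_{j_1}\cdots B_{j_t}$;
- $a^{-1}P_i=\emptyset$ when $B_i$ has no rule for $a$.

Suppose that those of the last two kinds hold on every $v$ such that $av$ is a factor of $z$. By induction on length, $B_i$ then derives a factor of $z$ exactly when that factor is in $P_i$. As $z$ is a counterexample, the first equation fails on $z$. So in all cases one of these equations fails on a factor of $z$.

A failure of the third kind gives a missing example. The first equation is derived by chaining the conjectures (3) used to factor $z_0$, since $z_0^{-1}L=\{\lambda\}$.

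For the second kind, let $av$ be the example behind the rule. Chaining the conjectures (3) gives
$$a^{-1}X_i=P_{j_1}\cdots P_{j_t}\,\big((av)^{-1}X_i\big).$$
The conjecture $X_i=P_iY_i$ gives $a^{-1}X_i=(a^{-1}P_i)Y_i$ and $(av)^{-1}X_i=Y_i$. Substituting and dividing by $y_i$ derives the equation. Lemma 8 therefore applies to the first two kinds. ∎

**Theorem 4.** *Simple grammars are properly MAT learnable. Every hypothesis has at most $n+1$ non-terminals.*

*Proof.* By Lemma 9 the basic positions have different heads, so there are at most $n$ of them.

A position met while factoring an example of $P_i$ has total length at most $|x_iz_i|+m$. Hence all positions have length at most $(n+1)m$, and there are $O(n^2m)$ cuts in all.

Each cut receives at most $|\Sigma|$ examples. Each example, like $z_0$, gives rise to at most $m$ positions. A conjecture is determined by a cut, or by a cut and a position. So polynomially many conjectures are ever made, and none is made again once a failure of it is stored.

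By Lemmas 9–11, every unsuccessful run of Algorithm 3 adds a basic position, an example or a failure of a conjecture. There are thus polynomially many runs. Each lengthens the longest stored string by $O(nm)$, so each takes polynomial time. ∎

## 6 Summary and Open Questions

DL grammars, two-sided grammars, deterministic two-tape automata and simple grammars can all be learned in polynomial time from a minimally adequate teacher, with hypotheses that stay in the class. By the standard simulation of equivalence queries [17], they are also properly PAC learnable with membership queries. For this kind of learning, neither a fixed reading direction nor linearity is essential.

The following questions are not settled here:

- Can deterministic one-turn pushdown automata be learned from a MAT? Their behaviour while popping depends on hidden states stored while pushing, so a context need not isolate a single non-terminal. The same question arises for $k$ turns.
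- Does Theorem 3 hold for every fixed number of tapes? With two tapes, extending one component letter by letter reaches a point where the run has consumed both. Lemma 5 rests on this fact, which fails with three tapes.
- Does Theorem 4 extend to LL(1) grammars with $\lambda$-rules, whose non-terminals need not generate codes?
- Our polynomials have high degree, especially in section 4. How far can it be reduced?
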